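\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage[ruled,linesnumbered]{algorithm2e}
\SetKwInput{Input}{Input}
\SetKwInput{Output}{Output}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\deff}{d_{\mathrm{eff}}}
\newcommand{\Trel}{T_{\mathrm{rel}}}
\newcommand{\per}{\mathrm{per}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

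\begin{document}

\title{Heavy-ball SGD at the accelerated finite-sum rate:\\ one shuffle and one random step size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic gradient descent (SGD) with heavy-ball momentum is a standard method for minimizing an average of $n$ losses.
For quadratic losses with condition number $\kappa\ge n$, SGD uses about $\kappa$ component gradients and full-batch momentum uses about $n\sqrt\kappa$.
Specially designed accelerated methods use about $\sqrt{n\kappa}$.
We show that the unmodified heavy-ball method, with batch size one and constant parameters, uses $\tO(\deff^2\sqrt{n\kappa}\log(1/\eps))$ component gradients, where $\deff$ is the effective dimension.
It converges linearly under interpolation, and otherwise reaches the statistical precision of the empirical risk minimizer.

The method shuffles the data \emph{once} and draws its step size \emph{once} at random.
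We prove that a deterministic choice of parameters has relaxation time $\Omega(\min\{\kappa,n\sqrt\kappa\})$ on some three-dimensional instance.
We also prove that for $d\le n$ no choice of order and parameters improves on $\min\{\kappa,\sqrt{dn\kappa}\}$ in dimension $d$.
In every fixed dimension $d\ge2$ our rate is therefore optimal for the method, up to logarithms.
\end{abstract}

\section{Introduction and main result}

Much of machine learning is done by running stochastic gradient descent with Polyak's heavy-ball momentum \cite{Pol64,SMDH13}.
Each of the two ingredients has a clear benefit.
Sampling makes a step $n$ times cheaper than a full gradient step, and on quadratics momentum replaces the condition number by its square root.
It is much less clear that the benefits combine.
They do in accelerated finite-sum methods \cite{LMH15,AZ18} and in accelerated SGD \cite{JKKNS18}, but these methods change the update rule.
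Kidambi, Netrapalli, Jain and Kakade \cite{KNJK18} asked whether plain momentum is already optimal at batch size one.
They showed that for independent samples it can fail to improve on SGD at all, and they attributed its practical gains to mini-batching.
A finite data set can be replayed, however, and so their result leaves a basic question open.
Can the unmodified heavy-ball method attain the accelerated finite-sum rate $\sqrt{n\kappa}$, and thereby beat both SGD and full-batch momentum?
We answer this question for quadratic losses, up to the exact polynomial dependence on the effective dimension.

We consider $F=\frac1n\sum_{i=1}^n f_i$, where the $f_i$ are convex, $L$-smooth quadratics on $\R^d$, and $F$ is $\mu$-strongly convex with minimizer $x^*$.
We write $\kappa=L/\mu$.
The heavy-ball method visits the components in a fixed cyclic order $i_0,i_1,\dots$ and iterates
\begin{equation}\label{eq:hb}
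x_{t+1}=x_t-\eta\nabla f_{i_t}(x_t)+\beta(x_t-x_{t-1}).
\end{equation}
Our bounds involve the effective dimension $\deff\le d$, which for ridge regression is the usual number of degrees of freedom.
They also involve the noise level $\sigma^2=\frac1n\sum_i\nabla f_i(x^*)^\top(\nabla^2F)^{-1}\nabla f_i(x^*)$.
This vanishes under interpolation, and in general $\sigma^2/n$ is the plug-in scale of the statistical error of $x^*$ itself.
The \emph{relaxation time} is the asymptotic number of steps per factor $e$ decrease of the transient error, from the worst initial state.

\begin{theorem*}[informal version of Corollary~\ref{cor:main} and Theorem~\ref{thm:lower}]
Let $\kappa\ge2n$.
\begin{enumerate}
\item Run \eqref{eq:hb} with one uniformly random order and one suitably distributed random step size. With probability at least $0.9$, after\footnote{The notation $\tO(\cdot)$ suppresses factors polylogarithmic in $n$, $d$ and $\kappa$.}
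\[
\tO\big(\deff^2\sqrt{n\kappa}\,\log(1/\eps)\big)
\]
steps the average $\bar x$ of the last epoch satisfies $F(\bar x)-F(x^*)\le\eps\,(F(x_0)-F(x^*))+\sigma^2/n$.
\item For every deterministic $(\eta,\beta)$ there is a three-dimensional instance on which every order has relaxation time $\Omega(\min\{\kappa,n\sqrt\kappa\})$.
\item For $2\le d\le n$ there is a $d$-dimensional instance on which every order and every $(\eta,\beta)$ has relaxation time $\Omega(\min\{\kappa,\sqrt{dn\kappa}\})$.
\end{enumerate}
\end{theorem*}

As an example, take $\kappa=n^2$ and a fixed dimension $d\ge3$.
SGD, full-batch momentum, and cyclic heavy ball with parameters fixed in advance all use order $n^2$ component gradients in the worst case.
A single random draw of the step size lowers this to $\tO(n^{3/2})$.

In fixed dimension our step size is about $1/(nL)$.
This is $n$ times larger than the step size at which an epoch imitates one full-batch momentum step, and the iterates can oscillate about $\sqrt n$ times within an epoch.
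With independent samples the gradient noise would keep adding energy to these oscillations.
With a repeated order the noise is periodic, and it adds energy in the long run only at a resonance.
The random step size avoids the resonances.

The bound applies directly to kernel ridge regression, where the iterates lie in the span of the $n$ feature vectors.
For the Gaussian kernel on a ball of fixed radius and dimension, $\deff$ is polylogarithmic in $\kappa$ for every data set \cite{ABRN19}.
Plain heavy ball then matches the gradient complexity of accelerated variance reduction, up to logarithms and down to statistical precision.

\subsection{Background and prior work}

Accelerated variance-reduced methods use $\tO(n+\sqrt{n\kappa})$ component gradients \cite{LMH15,AZ18}, which is optimal in high dimension \cite{WS16}.
For least squares, accelerated Kaczmarz \cite{LW16} and accelerated SGD \cite{JKKNS18} obtain comparable, and sometimes better, rates without variance reduction.
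We do not improve on the complexity of these methods.
Our subject is the iteration \eqref{eq:hb} itself.

For \eqref{eq:hb} with independent samples, \cite{KNJK18} proves an $\Omega(\kappa\log(1/\eps))$ lower bound in mean square, already in dimension two.
Loizou and Richt\'arik \cite{LR20} obtain an accelerated rate for the expected iterate, but not for the expected error.
With large enough mini-batches the method recovers the full-batch iteration count \cite{BCW22,LCPP22,DBV24}, and Garg and Derezi\'nski \cite{GD26} recently showed that momentum allows perfect parallelization of mini-batch computations.
These results save iterations.
We are not aware of a published guarantee for \eqref{eq:hb} that brings the worst-case number of component gradients below both that of SGD and that of full-batch momentum, even in dimension two.

Momentum without replacement has been analyzed with small step sizes.
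Tran, Nguyen and Tran-Dinh \cite{TNT21} study a shuffling method with momentum.
Shaw and Whalley \cite{SW25} view an epoch of \eqref{eq:hb} as a splitting integrator and show that momentum reduces the asymptotic bias; they do not address acceleration.
Closest to our viewpoint is the work of Banman et al.~\cite{BPHFW22}, who model momentum SGD under covariate shift as a parametric oscillator and show that resonance can make it diverge.
Our lower bounds use this mechanism.
Our upper bound shows that, away from resonance, periodic noise has no effect at all on the convergence rate.

We use several classical tools.
Stability of a periodic Hamiltonian system follows from definiteness of its multipliers, by the theory of Krein \cite{YS75}.
On a quadratic, the leapfrog recursion is an exact rotation with a modified frequency; see \cite{HLW06} or \cite{AGS24}.
In Hamiltonian Monte Carlo, random integration times keep such rotations away from resonant angles \cite{Mac89,BS17,AGS24}.
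Lemma~\ref{lem:anticonc} is an estimate of this kind for sums of two angles, and discarding parameters with small divisors is standard in perturbation theory \cite{HLW06}.
We prove all the versions that we need.

\subsection{Organization and proof overview}

Section~\ref{sec:prelim} defines the problem and the algorithm.
A rescaling removes the friction and leaves a periodic recursion with an exactly conserved, indefinite form, the \emph{flux}.
If no eigenvector of the epoch map has zero flux, then the rescaled iterates stay bounded.
Section~\ref{sec:averaged} studies the averaged recursion, in which the $j$th eigendirection rotates by an angle $\theta_j$ per epoch.
A random step size keeps the sums $\theta_j+\theta_k$ away from the positive multiples of $2\pi$.
Section~\ref{sec:shuffle} treats the actual recursion in the Fourier domain.
A random order has small Fourier coefficients, and without resonances this forces every eigenvector to concentrate on frequencies of a single sign.
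Its flux is then nonzero.
The same estimates bound the effect of noise at the optimum.
Section~\ref{sec:lower} proves the lower bounds by planting resonances.

\section{Problem definition and preliminaries}\label{sec:prelim}

Throughout, $n\ge2$ and $\ell=\log(en)$.
The letter $C$ denotes absolute constants that may change from line to line.

\subsection{Quadratic finite sums}

Let $f_1,\dots,f_n$ be quadratics on $\R^d$ with symmetric Hessians $A_i$, and suppose that $A=\frac1n\sum_iA_i\succeq\mu I$ with $\mu>0$.
The iteration \eqref{eq:hb} commutes with rotations, so we take $A$ diagonal, with entries $\lambda_1\ge\dots\ge\lambda_d$.
We set $\lambda_j=0$ for $j>d$ and $\omega_j=\sqrt{\lambda_j}$.
With $\|z\|_A^2=z^\top Az$ we have $F(x)-F(x^*)=\frac12\|x-x^*\|_A^2$.
Define
\[
V_i=A_i-A,\qquad g_i=\nabla f_i(x^*),\qquad
\Gamma=\frac1n\sum_{i}\tr(A^{-1}V_i^2),\qquad
\sigma^2=\frac1n\sum_i g_i^\top A^{-1}g_i .
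\]
Both the $V_i$ and the $g_i$ sum to zero.

Our general upper bound is in terms of $\Gamma$ and the spectrum of $A$, and it does not need convex components.
To obtain the form in the introduction, assume that
\begin{equation}\label{eq:class}
\nu I\preceq A_i\preceq LI\quad\text{for all }i,\qquad\text{where }0\le\nu\le\mu,
\end{equation}
and put $\kappa=L/\mu$ and $\deff=\max\{1,\sum_{j\le d}(1-\nu/\lambda_j)\}$.
For $\nu=0$ this is $d$.
For ridge regression with empirical covariance $\Sigma$ and penalty $\nu$, the sum equals $\tr(\Sigma(\Sigma+\nu I)^{-1})$.

\begin{lemma}\label{lem:deff}
Under \eqref{eq:class} we have $\Gamma\le L\deff$, and $\lambda_{r+1}\le2\mu$ for $r=\lfloor2\deff\rfloor$.
\end{lemma}
\begin{proof}
The first claim follows from $\frac1n\sum_iV_i^2\preceq\frac1n\sum_i(A_i-\nu I)^2\preceq L(A-\nu I)$.
If $\lambda_{r+1}>2\mu$, then $r+1$ terms in the definition of $\deff$ exceed $1/2$, which contradicts $r+1>2\deff$.
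\end{proof}

\subsection{Heavy ball with a fixed order}

An \emph{order} is an enumeration $i_0,\dots,i_{n-1}$ of $\{1,\dots,n\}$, extended $n$-periodically to all $t\in\Z$.
The error $z_t=x_t-x^*$ of \eqref{eq:hb} satisfies
\begin{equation}\label{eq:error}
z_{t+1}=\big((1+\beta)I-\eta A_{i_t}\big)z_t-\beta z_{t-1}-\eta g_{i_t}.
\end{equation}
Dropping the last term gives the \emph{homogeneous} recursion.
Its \emph{epoch matrix} $P$ maps $(z_0,z_{-1})$ to $(z_n,z_{n-1})$.
If $\varrho$ is the spectral radius of $P$, then the relaxation time is $\Trel=n/\log(1/\varrho)$, with $\Trel=\infty$ when $\varrho\ge1$.

We choose the parameters as follows.

\begin{algorithm}[H]
\caption{Shuffle-once heavy ball with a random step size}\label{alg:hb}
\Input{$x_0\in\R^d$, strong convexity bound $\mu$, time scale $T$}
\Output{iterates $x_t$ and epoch averages $\bar x_t=\frac1n(x_t+\dots+x_{t+n-1})$}
Set $\beta=e^{-2/T}$ and $h_0=2/(T\sqrt\mu)$\;
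Draw $h$ uniformly from $[h_0,2h_0]$ and set $\eta=\sqrt\beta\,h^2$\;
Independently draw one uniformly random order\;
Set $x_{-1}=x_0$ and iterate \eqref{eq:hb}\;
\end{algorithm}

Until Section~\ref{sec:lower} we use these parameters and assume that $T\ge4\sqrt{\lambda_1/\mu}$.
In particular $T\ge4$ and $h\omega_1\le1$.

\subsection{The frictionless recursion and its flux}

Substituting $z_t=e^{-t/T}y_t$ in the homogeneous recursion gives
\begin{equation}\label{eq:hill}
y_{t+1}+y_{t-1}=\big(2\cosh(1/T)\,I-h^2A_{i_t}\big)y_t .
\end{equation}
This is the leapfrog recursion for an undamped oscillator with periodic stiffness.
Its complex solutions $(y_t)_{t\in\Z}$ form a vector space of dimension $2d$, on which the shift $(Sy)_t=y_{t+n}$ acts invertibly.
The eigenvalues of $P$ are those of $S$ multiplied by $e^{-n/T}$.

The matrix in \eqref{eq:hill} is real and symmetric.
Hence, for two solutions $y,y'$, the quantity
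\[
[y,y']=\frac1{2\im}\big(y_t^*y'_{t+1}-y_{t+1}^*y'_t\big)
\]
does not depend on $t$.
It is a Hermitian form that is preserved by $S$.
We call $[y,y]=\operatorname{Im}(y_t^*y_{t+1})$ the \emph{flux} of $y$.
The next lemma is a quantitative form of Krein's criterion.

\begin{lemma}\label{lem:krein}
Suppose that every eigenvector $y$ of $S$ satisfies $\sup_t\|y_t\|^2\le\Lambda\,|[y,y]|$.
Then every solution of \eqref{eq:hill} satisfies $\|y_t\|\le d\Lambda\,(\|y_s\|+\|y_{s-1}\|)$ for all $s,t\in\Z$.
\end{lemma}
\begin{proof}
We construct eigenvectors $y^1,\dots,y^{2d}$ that have flux $\pm1$ and are pairwise orthogonal for $[\cdot,\cdot]$.
Given $k<2d$ of them, their orthogonal complement is nonzero and $S$-invariant, so it contains an eigenvector.
By assumption its flux is nonzero, and we normalize it.

These vectors form a basis, in which $y=\sum_k\pm[y^k,y]\,y^k$.
We have $\|y^k_t\|\le\sqrt\Lambda$ for all $t$.
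Evaluating the form at time $s-1$ gives $|[y^k,y]|\le\frac12\sqrt\Lambda(\|y_s\|+\|y_{s-1}\|)$, and summing over $k$ proves the claim.
\end{proof}

\section{Averaged dynamics and resonances}\label{sec:averaged}

If we replace every $A_i$ by $A$, then \eqref{eq:hill} decouples.
Coordinate $j$ has the solutions $e^{\pm\im\varphi_jt}$, where
\begin{equation}\label{eq:phi}
2\cos\varphi_j=2\cosh(1/T)-h^2\lambda_j .
\end{equation}
Let $\theta_j=n\varphi_j$ be the angle by which it rotates in one epoch.

\begin{lemma}\label{lem:angles}
For $1\le j\le d$ and $h\in[h_0,2h_0]$, equation \eqref{eq:phi} has a solution $\varphi_j\in(0,\pi/3]$, and
\[
\tfrac12nh_0\omega_j\le\theta_j\le3nh_0\omega_j,\qquad \frac{\mathrm d\theta_j}{\mathrm dh}\ge n\omega_j .
\]
\end{lemma}
\begin{proof}
We have $0\le2\cosh(1/T)-2\le2/T^2=h_0^2\mu/2$.
So $4\sin^2(\varphi_j/2)=2-2\cos\varphi_j$ lies in $[h^2\lambda_j/2,h^2\lambda_j]\subset(0,1]$, and $\varphi_j\in(0,\pi/3]$.
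On this interval $2\sin(\varphi/2)\le\varphi\le\frac\pi3\cdot2\sin(\varphi/2)$, which gives the bounds on $\theta_j$.
Differentiating \eqref{eq:phi} gives $\mathrm d\varphi_j/\mathrm dh=h\lambda_j/\sin\varphi_j$, and $\sin\varphi_j\le2\sin(\varphi_j/2)\le h\omega_j$.
\end{proof}

We add a dummy index with $\theta_0=\omega_0=0$, and measure the distance to resonance by
\[
\Delta_{jk}=\min\big\{1,\ \dist(\theta_j+\theta_k,\{2\pi,4\pi,\dots\})\big\},\qquad
\Delta_j=\min_{1\le k\le d}\Delta_{jk}.
\]
Zero does not count as a resonance.
This matters because the slow directions have $\theta_j$ close to zero for every $h$.

\begin{lemma}\label{lem:anticonc}
For $0\le j,k\le d$ and $x>0$ we have $\P[\Delta_{jk}<x]\le2x$.
\end{lemma}
\begin{proof}
We may assume that $x\le1$ and that $v=nh_0(\omega_j+\omega_k)$ is positive.
By Lemma~\ref{lem:angles}, the function $h\mapsto\theta_j+\theta_k$ is at most $3v$ and has derivative at least $v/h_0$.
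It can come within $x$ of $2\pi s$, for an integer $s\ge1$, only if $5s\le2\pi s-1\le3v$.
There are at most $3v/5$ such integers, and each contributes probability at most $2x/v$.
\end{proof}

We will need to control sums that have the $\Delta_j^2$ as denominators.
In the next lemma all but $r$ of the directions are slow, and together they cost no more than a single direction.

\begin{lemma}[small divisors]\label{lem:divisors}
Let $r\ge0$ be an integer with $\theta_*:=3nh_0\omega_{r+1}\le1/2$.
Let $X_1,\dots,X_d\ge0$ be random variables with $\E[X_j\mid h]\le\chi_j$ for deterministic $\chi_j$, and put $\chi=\sum_j\chi_j$.
Then for every $Z>0$,
\[
\P\Big[\sum_{j=1}^d\frac{X_j}{\Delta_j^2}>Z\Big]\le4r\theta_*+8(r+1)^{3/2}\sqrt{\chi/Z}.
\]
\end{lemma}
\begin{proof}
We may assume that $r\le d$.
By Lemma~\ref{lem:anticonc}, outside an event of probability $4r\theta_*$ we have $\Delta_{k0}\ge2\theta_*$ for all $1\le k\le r$.
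Suppose that this holds.
For $l>r$ we have $\theta_l\le\theta_*$.
Hence $\Delta_{kl}\ge\Delta_{k0}-\theta_*\ge\Delta_{k0}/2$ for $1\le k\le r<l$, and $\Delta_{ll'}=1$ for $l,l'>r$.

Put $\widetilde\Delta_j=\min_{0\le k\le r}\Delta_{jk}$ for $0\le j\le r$.
We have just shown that $\Delta_j\ge\widetilde\Delta_j/2$ for $1\le j\le r$ and that $\Delta_l\ge\widetilde\Delta_0/2$ for $l>r$.
With $X_0=\sum_{l>r}X_l$ and $\chi_0=\sum_{l>r}\chi_l$, the sum in the lemma is therefore at most $4\sum_{j=0}^rX_j/\widetilde\Delta_j^2$.

The probability that this last sum exceeds $Z$ is at most $\sum_{j=0}^r\E\min\{1,4X_j/(Z\widetilde\Delta_j^2)\}$.
Let $b_j=2\sqrt{\chi_j/Z}$.
Since $\widetilde\Delta_j$ depends only on $h$, Jensen's inequality conditionally on $h$ bounds the $j$th term by
\[
\E\min\Big\{1,\frac{b_j^2}{\widetilde\Delta_j^2}\Big\}
=\int_0^1\P\Big[\widetilde\Delta_j<\frac{b_j}{\sqrt x}\Big]\,\mathrm dx
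\le\int_0^1\frac{2(r+1)b_j}{\sqrt x}\,\mathrm dx=4(r+1)b_j .
\]
Finally, $\sum_{j=0}^rb_j\le2\sqrt{(r+1)\chi/Z}$ by Cauchy--Schwarz.
\end{proof}

\section{Shuffle-once heavy ball}\label{sec:shuffle}

We now return to the true Hessians $A_{i_t}=A+V_{i_t}$.
The individual $V_i$ are not small, but under a random order their Fourier coefficients are.

\subsection{The recursion in the Fourier domain}\label{sec:fourier}

Let $y$ be an eigenvector of $S$, with eigenvalue $e^{\im\psi-\tau}$ for real $\psi$ and $\tau$.
Passing to the complex conjugate if necessary, we assume that $\psi\in[0,\pi]$.
Let $\cM=\{m\in\Z:-n/2\le m<n/2\}$ and $K_m=\psi+2\pi m$.
Then $K_m\in[0,n\pi]$ for $m\ge0$, and $K_m\in[-n\pi,-\pi]$ for $m<0$.
The sequence $e^{(\tau-\im\psi)t/n}y_t$ is $n$-periodic, so
\begin{equation}\label{eq:floquet}
y_t=e^{-\tau t/n}\sum_{m\in\cM}e^{\im K_mt/n}u_m
\end{equation}
for vectors $u_m=(u_{jm})_{j\le d}$.
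Write $\hat V(s)=\frac1n\sum_{t=0}^{n-1}e^{-2\pi\im st/n}V_{i_t}$, and define $\hat g(s)$ in the same way.
Note that $\hat V(0)=0$ and $\hat g(0)=0$.
Comparing Fourier coefficients in \eqref{eq:hill} gives
\begin{equation}\label{eq:fourier}
D_{jm}u_{jm}=(Uu)_{jm},
\end{equation}
where
\[
D_{jm}=n^2\Big(2\cos\varphi_j-2\cos\frac{K_m+\im\tau}n\Big),\qquad
(Uu)_{jm}=n^2h^2\sum_{l=1}^d\sum_{m'\ne m}\hat V_{jl}(m-m')\,u_{lm'} .
\]

We introduce the following quantities:
\[
\alpha_j=\min\{1,\theta_j\},\quad M_j=\max\{1,\theta_j\},\quad
\delta_{jm}=\big||K_m|-\theta_j\big|,\quad
w_{jm}=(|K_m|+\theta_j)(\delta_{jm}+\alpha_j).
\]
The weight $w_{jm}$ is a version of $|D_{jm}|$ that never vanishes.
It depends on $\psi$, and we let $N_{jm}$ be its minimum over $\psi\in[0,\pi]$.

\begin{lemma}\label{lem:weights}
For all $j$, $m$, $\psi\in[0,\pi]$ and $\tau\in\R$ we have
\[
|D_{jm}|\ge\frac{w_{jm}}4\cdot\frac{\delta_{jm}}{\delta_{jm}+\alpha_j},\qquad
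\frac1{N_{j0}}\le\frac\pi{\theta_j^2},\qquad
\sum_{m\ne0}\frac1{N_{jm}}\le\frac{24\,\ell}{M_j}.
\]
\end{lemma}
\begin{proof}
We use $2\cos\varphi-2\cos k=4\sin\frac{k+\varphi}2\sin\frac{k-\varphi}2$, and $|\sin(x+\im x')|\ge|\sin x|$ for real $x,x'$.
These give
\[
|D_{jm}|\ge4n^2\,\sin\frac{|K_m|+\theta_j}{2n}\;\sin\frac{\delta_{jm}}{2n}.
\]
The first argument lies in $[0,2\pi/3]$, where $\sin x\ge0.41x$.
The second lies in $[0,\pi/2]$, where $\sin x\ge0.63x$.
So $|D_{jm}|\ge\frac14(|K_m|+\theta_j)\delta_{jm}$, which is the first claim.

The second claim follows from $\delta_{j0}+\alpha_j\ge\max\{\theta_j-\pi,0\}+\min\{1,\theta_j\}\ge\theta_j/\pi$.

For $m\ne0$ we have $|K_m|\ge\pi$, and hence $|K_m|+\theta_j\ge M_j$ and $\delta_{jm}+\alpha_j\ge1$.
Put $x_m=\big|2\pi|m|-\theta_j\big|$.
Then $1+x_m\le1+\pi+\delta_{jm}\le6(\delta_{jm}+\alpha_j)$, so $N_{jm}\ge M_j(1+x_m)/6$.
Each interval $[2\pi k,2\pi(k+1))$ contains $x_m$ for at most four values of $m$.
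Thus $\sum_{m\ne0}(1+x_m)^{-1}\le4\sum_{k=0}^{n-1}(1+k)^{-1}\le4\ell$.
\end{proof}

We measure the size of $U$ through
\[
R_{jm}^2=n^4h^4\sum_{l=1}^d\sum_{m'\ne m}\max\Big\{1,\frac{M_l}{M_j}\Big\}\frac{|\hat V_{jl}(m-m')|^2}{N_{jm}N_{lm'}},\qquad
R_j^2=\sum_{m\in\cM}R_{jm}^2,\qquad
\Xi=\sum_{j=1}^d\frac{R_j^2}{\Delta_j^2}.
\]
We set $\Xi=\infty$ on the null event that some $\Delta_j$ vanishes.
These random variables depend on $h$ and on the order, but not on $\psi$ or $\tau$.
A single bound on $\Xi$ will therefore handle all eigenvectors.

For $q\in\{0,1\}$ define the norm $\|u\|_{(q)}^2=\sum_{j,m}w_{jm}M_j^{-q}|u_{jm}|^2$.
By Cauchy--Schwarz and $N_{jm}\le w_{jm}$, every array $u$ satisfies
\begin{equation}\label{eq:CS}
|(Uu)_{jm}|^2\le w_{jm}M_j^q\,R_{jm}^2\,\|u\|_{(q)}^2 .
\end{equation}
We use $q=0$ for stability and $q=1$ for the noise.

\subsection{Second moments under a random order}

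Let $c_1,\dots,c_n$ be real numbers with sum zero and mean square $v$.
Under a random order, $\E[c_{i_t}c_{i_{t'}}]=-v/(n-1)$ for distinct $t,t'\in\{0,\dots,n-1\}$.
For $s\not\equiv0\pmod n$ the numbers $e^{-2\pi\im st/n}$ sum to zero, and expanding the square gives
\begin{equation}\label{eq:variance}
\E\Big|\frac1n\sum_{t=0}^{n-1}e^{-2\pi\im st/n}c_{i_t}\Big|^2=\frac v{n-1}\le\frac{2v}n .
\end{equation}
This is the only property of the random order that we use.

\begin{lemma}\label{lem:moments}
There are deterministic $\chi_j$ with $\E[R_j^2\mid h]\le\chi_j$ and $\sum_j\chi_j\le C\ell^2nh_0^2\,\Gamma$.
\end{lemma}
\begin{proof}
If $m\ne m'$, then at least one of the two is nonzero.
So Lemma~\ref{lem:weights} gives
\[
\sum_{m\ne m'}\frac1{N_{jm}N_{lm'}}\le C\ell^2\Big(\frac1{M_jM_l}+\frac1{\theta_j^2M_l}+\frac1{M_j\theta_l^2}\Big).
\]
We multiply the bracket by $\max\{1,M_l/M_j\}$.
If $M_l\le M_j$, the three terms are at most $\theta_l^{-2}$, $\theta_j^{-2}$ and $\theta_l^{-2}$.
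If $M_l>M_j$, then $\theta_l=M_l$.
The three terms become $M_j^{-2}$, $\theta_j^{-2}M_j^{-1}$ and $M_j^{-2}M_l^{-1}$, and each is at most $\theta_j^{-2}$.

Let $v_{jl}=\frac1n\sum_i(V_i)_{jl}^2$.
By \eqref{eq:variance}, $h\le2h_0$ and $\theta_j^{-2}\le4/(n^2h_0^2\lambda_j)$, we obtain
\[
\E[R_j^2\mid h]\le C\ell^2nh_0^2\sum_{l}v_{jl}\Big(\frac1{\lambda_j}+\frac1{\lambda_l}\Big)=:\chi_j .
\]
It remains to note that $v_{jl}=v_{lj}$ and $\sum_{j,l}v_{jl}/\lambda_j=\Gamma$.
\end{proof}

\subsection{Stability of the epoch map}

The following deterministic statement is the main step of the proof.

\begin{proposition}\label{prop:stable}
Suppose that $\Xi\le1/2000$.
Then every eigenvalue of $P$ has modulus $e^{-n/T}$, so that $\Trel=T$.
Moreover, with $B=Cdn^2T^2\ge1$, every solution of the homogeneous recursion satisfies
\begin{equation}\label{eq:decay}
\|z_t\|\le Be^{-(t-s)/T}\big(\|z_s\|+\|z_{s-1}\|\big)\qquad\text{for all }t\ge s.
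\end{equation}
\end{proposition}
\begin{proof}
Take an eigenvector $y$ of $S$, written as in \eqref{eq:floquet} and normalized by $\|u\|_{(0)}=1$.
By \eqref{eq:fourier}, \eqref{eq:CS} and Lemma~\ref{lem:weights}, whenever $\delta_{jm}>0$ we have
\begin{equation}\label{eq:entry}
w_{jm}|u_{jm}|^2\le16\Big(1+\frac{\alpha_j}{\delta_{jm}}\Big)^2R_{jm}^2 .
\end{equation}

\emph{Frequencies of one sign are nonresonant.}
Split $\cM$ into the classes $\{m\ge0\}$ and $\{m<0\}$.
Choose $(k,m')$ to minimize $\delta_{km'}$.
Call the class of $m'$ \emph{major} and the other class \emph{minor}.
If $m$ is minor, then $|K_m|+|K_{m'}|=2\pi|m-m'|$ is a positive multiple of $2\pi$.
Hence for every $j$,
\begin{equation}\label{eq:minor}
2\delta_{jm}\ge\delta_{jm}+\delta_{km'}\ge\big|2\pi|m-m'|-\theta_j-\theta_k\big|\ge\Delta_j .
\end{equation}

\emph{The eigenvector concentrates on the other sign.}
Call a pair $(j,m)$ \emph{central} if $m$ is major and $\delta_{jm}\le\alpha_j/2$.
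Every other pair satisfies $1+\alpha_j/\delta_{jm}\le3/\Delta_j$, by \eqref{eq:minor} and because $\alpha_j,\Delta_j\le1$.
Summing \eqref{eq:entry} over these other pairs gives
\[
\sum_{(j,m)\text{ central}}w_{jm}|u_{jm}|^2\ge1-144\,\Xi .
\]

\emph{The flux is nonzero.}
Multiply $[y,y]=\operatorname{Im}(y_t^*y_{t+1})$ by $e^{\tau(2t+1)/n}$ and sum over one period.
By \eqref{eq:floquet} and orthogonality of the exponentials,
\begin{equation}\label{eq:flux}
[y,y]\sum_{t=0}^{n-1}e^{\tau(2t+1)/n}=\sum_{j,m}n\sin(K_m/n)\,|u_{jm}|^2 .
\end{equation}
On the right, the nonzero terms with $m$ major all have the same sign.
A central pair has $\theta_j/2\le|K_m|\le3\theta_j/2\le n\pi/2$ and $\delta_{jm}+\alpha_j\le3/2$.
It follows that $w_{jm}\le\frac92|K_m|$, and so $n|\sin(K_m/n)|\ge\frac2\pi|K_m|\ge w_{jm}/8$.
For $m$ minor, \eqref{eq:entry} and \eqref{eq:minor} give
\[
n|\sin(K_m/n)|\,|u_{jm}|^2\le\frac{w_{jm}|u_{jm}|^2}{\delta_{jm}+\alpha_j}
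\le\frac{16}{\delta_{jm}}\Big(1+\frac{\alpha_j}{\delta_{jm}}\Big)R_{jm}^2\le\frac{96R_{jm}^2}{\Delta_j^2}.
\]
The right side of \eqref{eq:flux} therefore has absolute value at least $(1-144\,\Xi)/8-96\,\Xi\ge1/16$.

In particular $[y,y]\ne0$.
Since $[y,y]=[Sy,Sy]=e^{-2\tau}[y,y]$, we get $\tau=0$.
This proves the first claim, and \eqref{eq:flux} now gives $|[y,y]|\ge1/(16n)$.
Next we use Cauchy--Schwarz, Lemma~\ref{lem:weights} and $\theta_j\ge\frac12nh_0\sqrt\mu=n/T$ to find
\[
\|y_t\|^2\le\sum_j\Big(\sum_m|u_{jm}|\Big)^2\le\max_j\sum_m\frac1{N_{jm}}\le24\ell+\frac{\pi T^2}{n^2}.
\]
So Lemma~\ref{lem:krein} applies with $\Lambda=Cn^2T^2$.
Substituting $z_t=e^{-t/T}y_t$ in its conclusion gives \eqref{eq:decay}.
\end{proof}

\subsection{Noise at the optimum}

When the $g_i$ do not vanish, the iterates approach a periodic orbit.
We bound the size of this orbit crudely and its mean precisely.
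Define
\[
G_{jm}^2=\frac{n^4h^4|\hat g_j(m)|^2}{M_jN_{jm}},\qquad
G_j^2=\sum_{m\ne0}G_{jm}^2,\qquad
Y=\sum_{j,l}\sum_{m\ne0}\frac{M_l\,|\hat V_{jl}(-m)|^2}{\lambda_jN_{lm}} .
\]
By \eqref{eq:variance}, Lemma~\ref{lem:weights} and $M_j^{-2}\le4/(n^2h_0^2\lambda_j)$,
\begin{equation}\label{eq:noise-moments}
\E[G_j^2\mid h]\le C\ell nh_0^2\cdot\frac1n\sum_i\frac{(g_i)_j^2}{\lambda_j},\qquad
\E\,Y\le\frac{C\ell\,\Gamma}n .
\end{equation}
The bounds on $\E[G_j^2\mid h]$ sum to $C\ell nh_0^2\sigma^2$.

\begin{lemma}\label{lem:orbit}
Suppose that $\Xi\le1/2000$.
Then \eqref{eq:error} has an $n$-periodic solution $z^{\per}$ with
\[
\max_t\|z^{\per}_t\|\le8B\sigma\sqrt{n/\mu}
\qquad\text{and}\qquad
\Big\|\frac1n\sum_{t=0}^{n-1}z^{\per}_t\Big\|_A^2\le576\,Y\sum_{j=1}^d\frac{G_j^2}{\Delta_j^2}.
\]
\end{lemma}
\begin{proof}
For each $s\in\Z$, take the homogeneous solution with $z_s=0$ and $z_{s+1}=-\eta g_{i_s}$.
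Let $z^{\per}_t$ be the sum of the values at time $t$ of these solutions, over all $s<t$.
By \eqref{eq:decay} the sum converges and has norm at most $2TB\eta\max_i\|g_i\|$.
It solves \eqref{eq:error} and is $n$-periodic.
The first bound follows from $\|g_i\|\le\omega_1\sigma\sqrt n$ and $\eta\le h^2\le2h_0/\omega_1=4/(\omega_1T\sqrt\mu)$.

Write $z^{\per}_t=\sum_{m\in\cM}e^{2\pi\im mt/n}u_m$, so that $u_0$ is the mean of the orbit.
Dividing \eqref{eq:error} by $\sqrt\beta$ and comparing Fourier coefficients gives
\[
D_{jm}u_{jm}=(Uu)_{jm}+n^2h^2\hat g_j(m),
\]
in the notation of Section~\ref{sec:fourier} with $\psi=0$ and $\tau=-n/T$.
For $\psi=0$ we have $\delta_{j0}=\theta_j\ge\alpha_j$, and $2\delta_{jm}=\big|4\pi|m|-2\theta_j\big|\ge\Delta_j$ for $m\ne0$.
So $1+\alpha_j/\delta_{jm}\le3/\Delta_j$ for every pair $(j,m)$.
Lemma~\ref{lem:weights} and \eqref{eq:CS} with $q=1$ then give
\[
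\sqrt{w_{jm}/M_j}\;|u_{jm}|\le\frac{12}{\Delta_j}\big(R_{jm}\|u\|_{(1)}+G_{jm}\big).
\]
We take the Euclidean norm over $(j,m)$ and use $12\sqrt\Xi\le1/2$.
This yields $\|u\|_{(1)}^2\le576\sum_jG_j^2/\Delta_j^2$.

Finally, averaging \eqref{eq:error} over one period gives $Au_0=-\sum_{m\ne0}\hat V(-m)u_m$.
By Cauchy--Schwarz, $\|u_0\|_A^2=\sum_j|(Au_0)_j|^2/\lambda_j\le Y\|u\|_{(1)}^2$.
\end{proof}

\subsection{Convergence rate of shuffle-once heavy ball}

We can now combine the deterministic estimates with the small-divisor bound.

\begin{theorem}[Shuffle-once heavy ball]\label{thm:main}
There is an absolute constant $C_0\ge4$ such that the following holds for every $p\in(0,1)$ and every integer $r\ge0$.
Suppose that
\[
T\ge T_*:=C_0\left(\sqrt{\frac{\lambda_1}\mu}+\frac{(r+1)\,n}p\sqrt{\frac{\lambda_{r+1}}\mu}+\frac{(r+1)^{3/2}\log(en)}p\sqrt{\frac{n\Gamma}\mu}\right),
\]
and let $B=Cdn^2T^2$ be as in Proposition~\ref{prop:stable}.
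With probability at least $1-p$, Algorithm~\ref{alg:hb} has $\Trel=T$, and for all $x_0\in\R^d$ and $t\ge0$,
\[
\|\bar x_t-x^*\|_A\le\frac{T_*}T\cdot\frac\sigma{\sqrt{pn}}
+16\sqrt{n\lambda_1}\,B^2e^{-t/T}\Big(\|x_0-x^*\|+\frac\sigma{\sqrt\mu}\Big).
\]
If $\sigma=0$, then on the same event the last iterate satisfies $\|x_t-x^*\|\le2Be^{-t/T}\|x_0-x^*\|$.
\end{theorem}
\begin{proof}
The constants $C$ below do not depend on $C_0$.
Since $h_0=2/(T\sqrt\mu)$, the assumption on $T$ gives
\begin{equation}\label{eq:small}
(r+1)\theta_*\le\frac{6p}{C_0},\qquad
(r+1)^{3/2}\ell h_0\sqrt{n\Gamma}\le\frac{2p}{C_0}\cdot\frac{T_*}T .
\end{equation}
For large $C_0$ we thus have $\theta_*\le1/2$ and $4r\theta_*\le p/6$.
Lemma~\ref{lem:divisors} with $X_j=R_j^2$, together with Lemma~\ref{lem:moments}, shows that
\[
\P[\Xi>1/2000]\le p/6+C(r+1)^{3/2}\ell h_0\sqrt{n\Gamma}\le p/3 .
\]
Next we use \eqref{eq:noise-moments}.
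By Lemma~\ref{lem:divisors} with $X_j=G_j^2$ and by Markov's inequality, each of the bounds
\[
\sum_j\frac{G_j^2}{\Delta_j^2}\le\frac{C(r+1)^3\ell nh_0^2\sigma^2}{p^2},\qquad
Y\le\frac{C\ell\,\Gamma}{pn}
\]
fails with probability at most $p/3$.
Assume from now on that these two bounds hold and that $\Xi\le1/2000$.

Proposition~\ref{prop:stable} gives $\Trel=T$, as well as the claim for $\sigma=0$.
By Lemma~\ref{lem:orbit} and \eqref{eq:small}, the mean $u_0$ of the periodic orbit satisfies
\[
\|u_0\|_A^2\le\frac{C\sigma^2}{p^3n}\Big((r+1)^{3/2}\ell h_0\sqrt{n\Gamma}\Big)^2
\le\Big(\frac{T_*}T\Big)^2\frac{\sigma^2}{pn},
\]
again for large $C_0$.
The difference $z_t-z_t^{\per}$ solves the homogeneous recursion, so \eqref{eq:decay} gives
\[
\|z_t-z_t^{\per}\|\le Be^{-t/T}\big(2\|x_0-x^*\|+16B\sigma\sqrt{n/\mu}\big).
\]
Averaging over $n$ consecutive steps and using $\|\cdot\|_A\le\sqrt{\lambda_1}\|\cdot\|$ completes the proof.
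\end{proof}

\begin{corollary}\label{cor:main}
Assume \eqref{eq:class}, let $\kappa\ge n$ and let $0<\eps\le1/2$.
Run Algorithm~\ref{alg:hb} with $T=C_1\deff^2\sqrt{n\kappa}\log(en)$, for a large absolute constant $C_1$.
With probability at least $0.9$ we have $\Trel=T$ and
\[
F(\bar x_t)-F(x^*)\le\eps\,\big(F(x_0)-F(x^*)\big)+\frac{\sigma^2}n
\qquad\text{for all }t\ge CT\log(d\kappa/\eps).
\]
Such a point is obtained with $\tO(\deff^2\sqrt{n\kappa}\log(1/\eps))$ component gradients.
\end{corollary}
\begin{proof}
Take $p=0.1$ and $r=\lfloor2\deff\rfloor$.
By Lemma~\ref{lem:deff} and $n\le\sqrt{n\kappa}$, we have $T\ge10T_*$ when $C_1$ is large.
For $t$ as stated, $16\sqrt{n\kappa}\,B^2e^{-t/T}\le\sqrt{\eps/(10n)}$.
Since $\sqrt\mu\,\|\cdot\|\le\|\cdot\|_A$, Theorem~\ref{thm:main} gives
\[
\|\bar x_t-x^*\|_A\le\frac{2\sigma}{\sqrt{10n}}+\sqrt{\frac\eps{10}}\,\|x_0-x^*\|_A .
\]
Squaring proves the claim.
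\end{proof}

Any upper bound on $\deff$ can be used in the choice of $T$.
The failure probability can be lowered to $\delta$ by making $O(\log(1/\delta))$ independent runs and keeping the one with the smallest objective value.

\section{Lower bounds}\label{sec:lower}

We now allow arbitrary constants $\eta>0$ and $\beta\in[0,1)$, and an arbitrary order.
We assume that $\kappa=L/\mu\ge2n$ and write $W=\eta Ln$.
Our instances are diagonal and have $g_i=0$, so their relaxation time is the largest relaxation time of a coordinate.
We use three kinds of coordinate:
\[
\text{\emph{slow}: }A_i=\mu,\qquad
\text{\emph{kick}: }A_i=L\,\mathbf 1_{i=1},\qquad
\text{\emph{resonator} $j$: }A_i=\frac{jL}{20n}+\frac L2\,\mathbf 1_{i=1}\quad(1\le j\le n).
\]
Each has $0\le A_i\le L$ and mean at least $\mu$.

\begin{lemma}\label{lem:slow}
The slow coordinate has $\Trel+1\ge\max\big\{\sqrt{n\kappa/W},\ (1-\sqrt\beta)/(\eta\mu)\big\}$.
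\end{lemma}
\begin{proof}
Let $\zeta_1,\zeta_2$ be the roots of $\zeta^2-(1+\beta-\eta\mu)\zeta+\beta$, with $\rho=|\zeta_1|\ge|\zeta_2|$.
We may assume that $\rho<1$.
Since $|\zeta_2|\le\sqrt\beta$, we have
\[
\eta\mu=|1-\zeta_1|\,|1-\zeta_2|\ge(1-\rho)\max\{1-\rho,\,1-\sqrt\beta\}.
\]
Now use $\Trel+1=1/\log(1/\rho)+1\ge1/(1-\rho)$ and $\eta\mu=W/(n\kappa)$.
\end{proof}

To beat $\kappa$, the friction must therefore be small compared to $\eta L$.
The other two kinds of coordinate then limit the step size.

\begin{lemma}\label{lem:resonance}
Suppose that $1-\sqrt\beta<\eta L/100$.
\begin{enumerate}
\item If $W\ge5$, then the kick coordinate has $\Trel=\infty$ for every order.
\item If $200/J\le W<5$ for an integer $1\le J\le n$, then some resonator $j\le J$ has $\Trel=\infty$ for every order.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider a coordinate with $A_i=\lambda+b\,\mathbf 1_{i=1}$.
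Let $E=\left(\begin{smallmatrix}1+\beta-\eta\lambda&-\beta\\1&0\end{smallmatrix}\right)$ have eigenvalues $\zeta_1,\zeta_2$.
For every order, $\det P=\beta^n$, and cyclicity of the trace gives $\tr P=\tr E^n-\eta b\,(E^{n-1})_{11}$.
Hence
\begin{equation}\label{eq:det}
\det(I+P)=1+\beta^n+\zeta_1^n+\zeta_2^n-\eta b\sum_{t=0}^{n-1}\zeta_1^t\zeta_2^{n-1-t}.
\end{equation}
If this is negative, then $P$ has a real eigenvalue below $-1$, and $\Trel=\infty$.

For the kick coordinate, $\{\zeta_1,\zeta_2\}=\{1,\beta\}$ and $b=L$.
From $\beta^n\le1/(1+n(1-\beta))$ we get $\sum_{t<n}\beta^t\ge n/(1+n(1-\beta))$, and by assumption $n(1-\beta)\le W/50$.
So \eqref{eq:det} is at most $4-W/(1+W/50)$, which is negative for $W\ge5$.

Now let $200/J\le W<5$ and $b=L/2$.
Then $1-\sqrt\beta<W/(100n)\le1/40$, so $a=-\log\sqrt\beta$ satisfies $na\le W/90$.
For $\xi\in[W/40,W/20]$ put
\[
\varphi=\frac{\pi-\xi}n,\qquad \lambda=\frac{1+\beta-2\sqrt\beta\cos\varphi}\eta .
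\]
Then $\zeta_{1,2}=\sqrt\beta e^{\pm\im\varphi}$.
Using $\sin\xi\ge2\xi/\pi$ and $\sin\varphi\le\pi/n$ in \eqref{eq:det}, we find
\[
\beta^{-n/2}\det(I+P)=2\cosh(na)-2\cos\xi-\frac{\eta L}{2\sqrt\beta}\,\frac{\sin\xi}{\sin\varphi}
\le\frac{W^2}{4000}+\xi^2-\frac{W\xi}{10}\le\frac{W^2}{4000}-\frac{W^2}{800}<0 .
\]
It remains to show that one of these values of $\lambda$ equals $jL/(20n)$ with $1\le j\le J$.
First,
\[
0<\eta\lambda=(1-\sqrt\beta)^2+4\sqrt\beta\sin^2(\varphi/2)\le10/n^2,
\]
and so $0<\lambda\le10L/(Wn)\le JL/(20n)$.
Second, $\varphi\in[2.8/n,\pi/2]$, and so $\mathrm d\lambda/\mathrm d\varphi=2\sqrt\beta\sin(\varphi)/\eta\ge3/(n\eta)$.
As $\varphi$ ranges over an interval of length $W/(40n)$, the values of $\lambda$ fill an interval of length at least $3L/(40n)$.
This exceeds the spacing $L/(20n)$.
\end{proof}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $\kappa=L/\mu\ge2n$, and consider instances with $0\preceq A_i\preceq LI$, $A\succeq\mu I$ and $\sigma=0$.
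\begin{enumerate}
\item For every $\eta>0$ and $\beta\in[0,1)$ there is an instance with $d=3$ such that, for every order,
\[
\Trel+1\ge\tfrac1{100}\min\{\kappa,\,n\sqrt\kappa\}.
\]
\item For every $d\ge2$ there is a $d$-dimensional instance such that, for every order and all $\eta>0$ and $\beta\in[0,1)$,
\[
\Trel+1\ge\tfrac1{100}\min\big\{\kappa,\,\sqrt{\min\{d,n\}\,n\kappa}\big\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Both instances contain a slow coordinate and a kick coordinate.
If $1-\sqrt\beta\ge\eta L/100$, then Lemma~\ref{lem:slow} gives $\Trel+1\ge\kappa/100$.
Otherwise Lemma~\ref{lem:resonance} applies, and by its first part we may assume that $W<5$.

For the first claim, if $W\ge200/n$, we let the third coordinate be the resonator given by Lemma~\ref{lem:resonance} with $J=n$.
If $W<200/n$, we add a second slow coordinate, and Lemma~\ref{lem:slow} gives $\Trel+1\ge n\sqrt{\kappa/200}$.

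For the second claim, let $J=\min\{d-2,n\}$.
We add the resonators $1,\dots,J$ and make any remaining coordinates slow.
If $\Trel<\infty$, then Lemma~\ref{lem:resonance} gives
\[
1/W\ge\max\{1/5,\,J/200\}\ge(J+2)/210\ge\min\{d,n\}/210 .
\]
The claim now follows from Lemma~\ref{lem:slow}.
\end{proof}

The first part rules out every deterministic rule that selects $(\eta,\beta)$ from $n$, $d$, $\mu$ and $L$.
With $\nu=0$, this is all the information used in Corollary~\ref{cor:main}.
The second part also covers parameters and orders that are random or tuned to the instance.

\section{Conclusions and open questions}

We showed that the heavy-ball method with batch size one can attain the accelerated finite-sum rate on quadratics without any change to its update.
For fixed $d\ge2$ and $\kappa\ge2n$, the best worst-case relaxation time of the method with a cyclic order lies between $\Omega(\sqrt{n\kappa})$ and $O(\sqrt{n\kappa}\log n)$.
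For fixed $d\ge3$ and $\kappa\ge n^2$, one random draw of the step size gains a factor of order at least $\sqrt n/\log n$ over every choice of parameters fixed in advance.

Some polynomial dependence on the dimension is necessary, but we do not determine its exponent.
Our lower bound scales with $d^{1/2}$ and our upper bound with $d^2$.
The lower-bound instances are also general quadratic sums, and the exponent might be smaller for least squares with rank-one components.
Finally, our argument needs an exactly periodic linear recursion.
It does not cover reshuffling in every epoch, and we do not know whether a similar gain over full-batch momentum holds globally for non-quadratic losses such as the logistic loss.

\end{document}
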